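# Guaranteed Structure Approximation of Most Probable Explanations in Planar Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structure approximation of the most probable explanation in a Bayesian network is judged by its distance to that explanation. If there are $n$ unobserved variables with $c$ values each, a random guess has Hamming distance $n-n/c$ on average, but it can be entirely wrong. We ask how close to this chance level a deterministic algorithm can be *guaranteed* to come. For fixed $c$ and planar networks of bounded indegree, we give a polynomial-time algorithm that exceeds the chance level by only $O(n/\sqrt{\log n})$. We prove that the exponent $1/2$ is optimal, even on grids, assuming that refuting 3SAT formulas of size $m$ requires nondeterministic circuits of size $2^{m^{1-o(1)}}$. Under the Satisfiability Hypothesis of Stearns and Hunt alone, we show that on these networks an excess of $n^{3/4+\epsilon}$ can be guaranteed in time $2^{n^{1/2-\Omega(1)}}$, whereas $n^{3/4-\epsilon}$ cannot. The same bounds hold for the lattice distance on ordered variables when $c$ is even.

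## 1 Introduction

The *most probable explanation* (MPE) in a Bayesian network is the likeliest joint value assignment to the unobserved variables, given the evidence. Finding it is NP-hard [23]. Kwisthout [15] asked whether one can at least find an assignment that resembles it, a *structure approximation* in the sense of Hamilton et al. [12]. His paper has two positive results. A random guess has expected Hamming distance $n-n/c$ to the MPE. For ordered variables, choosing the middle value everywhere guarantees lattice distance $n\lfloor c/2\rfloor$. He also gave hardness results, and asked whether constrained networks, monotone ones in particular, allow better approximations. In later work [16] he studied the role of treewidth.

The first positive result is only an expectation, and for binary variables the second is empty. The literature on approximating NP witnesses [8, 14] shows the same gap between expectations and guarantees. For the universal NP verifier, Sheldon and Young [22] proved that guaranteeing distance $n/2+O(\sqrt{n\log n})$ is NP-hard, while their best deterministic guarantee is $n-O(1)$. Hardness at a distance of this form has recently been established for 3SAT, and hence for MPE; Zabokritskiy [26] describes this work of Koch, Ren, Mizohata and Campbell and extends it. We know of no earlier lower bound further above the chance level.

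In this paper we determine the best guarantee for planar networks of bounded indegree, up to lower-order factors and under the hypotheses of Subsection 2.3. We call the amount by which a guarantee exceeds the chance level its *excess*.

- In time $2^{O(b)}$, times a polynomial, one can guarantee excess $O(n/\sqrt b)$. In polynomial time this gives $O(n/\sqrt{\log n})$. The result is unconditional and extends to networks that exclude any fixed minor.
- Under a nondeterministic, non-uniform version of the Satisfiability Hypothesis, excess $n/(\log n)^{1/2+\epsilon}$ is impossible in polynomial time. So is excess $n^{1-\tau/2-\epsilon}$ in time $2^{O(n^\tau)}$, for $0<\tau<1/2$.
- Under the ordinary Satisfiability Hypothesis, excess $n^{3/4-\epsilon}$ is impossible in time $2^{O(n^\tau)}$ for every $\tau<1/2$. For comparison, the exact MPE can be found in time $2^{O(\sqrt n)}$.

The lower bounds hold for grid networks, even with strictly positive, monotone tables. They need stronger hypotheses than $\mathsf P\ne\mathsf{NP}$, but they reach an almost linear excess where the earlier bounds reach $O(\sqrt{n\log n})$.

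The algorithm combines graph divisions [10, 17] with derandomized discrepancy bounds [20]. The lower bounds start from the observation that the Gale–Berlekamp switching game [6] is a grid network, whose discrepancy is exactly of the order that the algorithm loses on each piece of the division. The main difficulty is that the variables used to encode a formula far outnumber this discrepancy. We neutralize them with an inner-product mask in the style of Goldreich and Levin [11]. As in [22, 26], each approximation is then used to exclude candidate solutions.

Section 2 gives the definitions and hypotheses. Subsection 3.1 presents the algorithm, Subsection 3.2 the lower bounds, and Subsection 3.3 the consequences for ordered variables and monotone tables. Section 4 concludes.

## 2 Preliminaries

We first fix the notation for networks and distances, and then state our complexity assumptions. We write $\log$ for $\log_2$. Running times omit a factor polynomial in the size of the instance, unless stated otherwise.

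### 2.1 Bayesian networks and the MPE problem

A Bayesian network is a directed acyclic graph with a rational conditional probability table at every node. The product of the tables is the joint distribution. An instance of MPE partitions the nodes into an evidence set $\mathbf E$, with observed values $\mathbf e$, and an explanation set $\mathbf M$. An MPE is an assignment $\mathbf z$ to $\mathbf M$ that maximizes $\Pr(\mathbf z,\mathbf e)$. Throughout, $n=|\mathbf M|$, and the variables in $\mathbf M$ take values in $\{0,\dots,c-1\}$ for a fixed $c\ge2$.

A network is *planar*, or *$H$-minor-free*, if its underlying undirected graph is. In a *grid network*, the unobserved variables are roots and form the cells of a rectangular array. For each $2\times2$ *window* of the array there is one binary evidence node, observed to be TRUE, whose parents are the four cells of the window. Grid networks are planar and have degree at most four.

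### 2.2 Structure approximation

We consider distances $d(\mathbf g,\mathbf z)=\sum_i\rho(g_i,z_i)$ of two kinds. To each we attach a set $Q$ of values and a *chance level* $\mu$.

| Distance | $\rho(g,z)$ | $Q$ | $\mu$ |
|---|---|---|---|
| Hamming distance $d_H$ | $1$ if $g\ne z$, else $0$ | all values | $1-1/c$ |
| Lattice distance $d_L$ | $\lvert g-z\rvert$ | $\{0,c-1\}$ | $(c-1)/2$ |

Let $q=|Q|$ and $f_g(z)=\rho(g,z)-\mu$. For every value $g$, and $z$ uniform in $Q$,

$$\mathbb E f_g(z)=0\qquad\text{and}\qquad |f_g(z)|\le c. \tag{1}$$

As $\rho$ is symmetric, a uniform guess from $Q^n$ has expected distance $\mu n$ to every assignment. For $d_H$, and for $d_L$ with even $c$, we also have

$$\mathbb E f_g(z)^2\ge 1/(2c). \tag{2}$$

Indeed, the left side equals $(1-1/c)/c$ in the first case, and $|f_g(z)|\ge1/2$ in the second.

**Definition 1.** *The excess of a guess $\mathbf g$ over $\mathbf z$ is $d(\mathbf g,\mathbf z)-\mu n=\sum_i f_{g_i}(z_i)$. A deterministic algorithm has excess $h(n)$ if, on every instance with $\Pr(\mathbf e)>0$, its output has excess at most $h(n)$ over some MPE.*

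In the terminology of [12, 15], this is a $(\mu n+h(n))/d$-structure approximation. The instances on which our lower bounds use the guarantee have a unique MPE, so the treatment of ties does not affect those bounds.

### 2.3 Complexity assumptions

A *formula of size $m$* is a 3-CNF formula with $m$ variables and $m$ clauses. Literals and clauses may be repeated and variables may be unused, so every 3-CNF formula can be padded to this form. There are at most $(2m)^{3m}$ formulas of size $m$.

The Exponential Time Hypothesis was refuted in 2026 [19]. The new algorithms save only a polylogarithmic factor in the exponent (see [1]), and leave the following hypothesis of Stearns and Hunt [24] open [18].

**Satisfiability Hypothesis (SH).** For no $\gamma<1$ can the satisfiability of formulas of size $m$ be decided in deterministic time $2^{O(m^\gamma)}$.

We also use a nondeterministic, non-uniform analogue, in the spirit of [7]. It has a parameter $0<\beta\le1$.

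**NSH($\beta$).** For no $\gamma<\beta$ are the unsatisfiable formulas of size $m$ recognized by nondeterministic circuits of size $2^{O(m^\gamma)}$.

For small $\beta$ this is a subexponential form of $\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathsf{poly}$. NSH(1) is a strong assumption and implies SH. We know of no result that contradicts it.

## 3 Structure approximation of MPE in planar networks

Hidden constants in this section may depend on $c$, on the indegree bound, and on the excluded minor.

### 3.1 A deterministic algorithm

**Theorem 1.** *Fix $c\ge2$, a graph $H$ and a bound on the indegree, and let $d$ be $d_H$ or $d_L$. There is a deterministic algorithm that, given an $H$-minor-free instance and an integer $b\ge1$, runs in time $2^{O(b)}$ and has excess $O(n/\sqrt b)$. In particular, excess $O(n/\sqrt{\log n})$ is attainable in polynomial time.*

We cut the network into pieces with at most $b^2$ variables, of which $O(b)$ lie on the boundary. Inside a piece there are then only $2^{O(b)}$ candidates for the MPE, and one guess can be made to do almost as well as chance against all of them.

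After the evidence is substituted, each table is a factor on a bounded number of unobserved variables. Let $G$ be the graph on $\mathbf M$ that joins two variables if they share a factor.

**Lemma 1.** *There is a constant $\kappa\ge1$ with the following property. Given $U_0\subseteq U\subseteq\mathbf M$, one can find in polynomial time a partition $U=U_1\cup S\cup U_2$ such that $|S|\le\kappa\sqrt{|U|}$, no edge of $G$ joins $U_1$ to $U_2$, and each of $U_1,U_2$ contains at most two thirds of $U_0$.*

*Proof.* We use the theorem of Alon, Seymour and Thomas [2]: in a vertex-weighted $H$-minor-free graph on $v$ vertices, one can find in polynomial time $O(\sqrt v)$ vertices that separate the others into two sides, each with at most two thirds of the weight.

Variables adjacent in $G$ are joined by an arc or have a common child. Choose an inclusion-minimal set $W$ of nodes outside $U$ such that every pair in $U$ with a common child outside $U$ has one in $W$. Each node of $W$ serves some pair that no other node of $W$ serves. Contracting each node onto a member of its pair yields, as a minor, a simple graph on $U$ with $|W|$ edges. Simple $H$-minor-free graphs have linearly many edges, so $|W|=O(|U|)$.

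Apply the separator theorem to the network restricted to $U\cup W$, with weight one on $U_0$ and zero elsewhere. Let $S$ consist of the members of $U$ that lie in the separator or are parents of a node in it. The remaining members of $U$ keep their sides. ∎

Branching on the values of $S$ and recursing on $U_1$ and $U_2$ maximizes any product of factors over $U$, with the other variables fixed, in time $2^{O(\sqrt{|U|})}$, as in [17]. We may therefore assume $n>b^2$. By increasing $b$ beforehand, we may also assume $b\ge12\kappa$. The next lemma is Frederickson's division [10], adapted to $G$.

**Lemma 2.** *In polynomial time one can cover $\mathbf M$ by $O(n/b^2)$ pieces and mark some variables as boundary variables, such that each piece has at most $b^2$ variables and at most $6\kappa b$ boundary variables. Every unmarked variable lies in exactly one piece, which contains all its neighbours in $G$.*

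*Proof.* Start with the single piece $\mathbf M$. To *split* a piece $U$, apply Lemma 1, replace $U$ by $U_1\cup S$ and $U_2\cup S$, and mark $S$. This preserves the last assertion of the lemma.

First, while some piece has size $x>b^2$, split it with $U_0=U$. The new sizes $x_1,x_2$ lie in $[x/3,3x/4]$ and have sum at least $x$. Hence $\sqrt{x_1}+\sqrt{x_2}\ge\frac43\sqrt x$. It follows that the separators have total size at most $3\kappa\sum_U\sqrt{|U|}$, where the sum is over the resulting pieces.

These pieces have size at least $b^2/3$. Their total size $X$ therefore satisfies

$$X\le n+3\sqrt3\,\kappa X/b\le n+X/2 .$$

So $X\le 2n$, there are $O(n/b^2)$ pieces, and their boundary sizes sum to $O(n/b)$.

Next, while some piece has $y>6\kappa b$ boundary variables, split it with these variables as $U_0$. The new boundary sizes satisfy $y_1,y_2\le2y/3+\kappa b$ and $y_1+y_2\le y+2\kappa b$. Consider the sum of $\max(0,y-3\kappa b)$ over all pieces. Each split lowers it by at least $\kappa b$: use the second inequality if $y_1,y_2\ge3\kappa b$, and the first otherwise. Thus there are only $O(n/b^2)$ further splits. ∎

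*Proof (of Theorem 1).* Let $I$ be the set of unmarked variables of a piece. For each assignment to the boundary of the piece, compute one assignment to $I$ that maximizes the product of the factors meeting $I$. This takes time $2^{O(b)}$ and gives a list $\mathcal L_I$ of size $2^{O(b)}$.

Some MPE restricts to a member of $\mathcal L_I$ for every $I$. To see this, take any MPE and replace its values on each $I$ by the listed response to its boundary values. No factor meets two of the sets $I$, so the probability does not decrease.

Define $\lambda=\Theta(1/\sqrt b)$ by $e^\lambda=1+1/\lceil\sqrt b\rceil$, and put

$$\Phi(\mathbf g)=\sum_{\mathbf z\in\mathcal L_I}e^{\lambda d(\mathbf g,\mathbf z)}.$$

For $\mathbf g$ uniform in $Q^I$, Hoeffding's lemma and (1) give

$$\mathbb E\,\Phi\le|\mathcal L_I|\exp\big(\lambda\mu|I|+\lambda^2c^2|I|/8\big).$$

Fix the coordinates of $\mathbf g$ one at a time, never increasing the conditional expectation of $\Phi$. Each such expectation is a sum of $|\mathcal L_I|$ products of rationals and can be computed exactly. For every $\mathbf z\in\mathcal L_I$, the resulting guess satisfies

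$$d(\mathbf g,\mathbf z)\le\mu|I|+\frac{\ln|\mathcal L_I|}{\lambda}+\frac{\lambda c^2|I|}{8}=\mu|I|+O(b^{3/2}).$$

Combine the guesses for the $O(n/b^2)$ pieces, and give the $O(n/b)$ boundary variables arbitrary values. The total excess is $O(n/\sqrt b)$. ∎

### 3.2 Computational complexity

We now show that the trade-off in Theorem 1 has the right exponent.

**Theorem 2.** *Let $d=d_H$ with $c\ge2$, or $d=d_L$ with $c$ even. The following hold for deterministic algorithms on grid networks with uniform priors.*

*(a) Under NSH($\beta$), no polynomial-time algorithm has excess $O(n/(\log n)^\delta)$ with $\delta>2/\beta-3/2$. Under NSH(1), this excludes every $\delta>1/2$.*

*(b) Under NSH(1), if $0<\tau<1/2$, no algorithm with running time $2^{O(n^\tau)}$ has excess $O(n^\theta)$ with $\theta<1-\tau/2$.*

*(c) Under SH, if $0<\tau<1/2$, no algorithm with running time $2^{O(n^\tau)}$ has excess $O(n^\theta)$ with $\theta<3/4$.*

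The exponent in (c) is sharp. For $3/4<\theta<1$, Theorem 1 gives excess $O(n^\theta)$ with $\tau=2-2\theta<1/2$.

The proof has three stages. We first turn a formula into a family of small grid networks, called *blocks*. We then show that good guesses for these blocks decide the formula. Finally, we extract good guesses for single blocks from an algorithm whose guarantee only concerns many blocks together.

**The blocks.** Let $\phi$ be a formula of size $m$, with $m$ sufficiently large. Let $k$ be an integer, and put $k'=2qk$ and $K=(q-1)(2k+k')$. We assume that

$$k\ge3\log m\qquad\text{and}\qquad K\le m. \tag{3}$$

There is one block $\mathcal B(\phi,J,r)$ for each $K$-element set $J\subseteq\{1,\dots,m\}$ and each nonzero $r\in\{0,1\}^{k'}$. We identify $Q$ with $\mathbb Z_q$, and do all arithmetic on cell values in $\mathbb Z_q$.

Divide $J$, in increasing order, into $2k+k'$ groups of size $q-1$. For an assignment $w\in\{0,1\}^m$, take the sum of its bits in each group. Call the first $2k$ sums $u$ and the other $k'$ sums $s$. The map

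$$w|_J\mapsto(u,s)\in\mathbb Z_q^{2k}\times\mathbb Z_q^{k'}$$

is onto. Write $(a_1,\dots,a_p)=(u,s,w)$, where $p=2k+k'+m$.

A word in $\mathbb Z_q^p$ that ends in $m$ bits arises from a satisfying assignment exactly when it passes $2k+k'$ *sum tests*, with $q$ arguments each, and $m$ *clause tests*, with three arguments each. A test can read its arguments one at a time while keeping a state in $\mathbb Z_q$, initially $0$. The state is a signed partial sum, or a bit that records whether a true literal has been seen. On its last argument the test either rejects or resets the state to $0$.

List the tests, beginning with the $k'$ sum tests for $s$. Concatenate their arguments into a sequence $a_{\pi(1)},\dots,a_{\pi(\ell)}$, where $\ell=q(2k+k')+3m$. Each $s_i$ occurs exactly once among the first $\ell_0=qk'$ positions. For $j\le\ell_0$, let $\hat r_j=r_i$ if position $j$ holds $s_i$, and $\hat r_j=0$ otherwise.

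The block has cells $Z_{i,j}$ for $-1\le i\le p+1$ and $0\le j\le\ell+k+1$, arranged as in Figure 1. Their number is $N=(p+3)(\ell+k+2)=O(m^2)$.

| | columns $0,\dots,\ell_0$ | columns $\ell_0+1,\dots,\ell$ | columns $\ell+1,\dots,\ell+k+1$ |
|---|---|---|---|
| row $-1$ | counter | filler | filler |
| rows $0,\dots,2k$ | core | core | board |
| rows $2k+1,\dots,p$ | core | core | filler |
| row $p+1$ | test row | test row | filler |

**Fig. 1.** The regions of a block

Every cell is required to take a value in $Q$, and the rules below are imposed. Each individual condition concerns cells of a single window and is assigned to such a window. The evidence node of a window is TRUE with probability $0$ if one of its conditions fails. Otherwise it is TRUE with probability $1$, except as stated in rule 3.

1. In every window inside the core or inside the board, the two vertical differences are equal. Equivalently, the two horizontal differences are equal. In the core, we read $a_i$ as the common difference $Z_{i,j}-Z_{i-1,j}$.
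2. For $1\le j\le\ell$, in the window with lower right cell $Z_{\pi(j),j}$, the horizontal difference equals the vertical difference. Thus $Z_{i,j}-Z_{i,j-1}=a_{\pi(j)}$ throughout the core.
3. For $1\le j\le m$, in the window with lower right cell $Z_{2k+k'+j,1}$, the vertical difference $w_j$ is $0$ or $1$. If it is $1$, the probability is $1/\omega_j$ instead of $1$, where $\omega_j$ is the $j$th prime.
4. The differences $\psi_j=Z_{p+1,j}-Z_{p,j}$, for $0\le j\le\ell$, are the successive states of the tests. That is, $\psi_0=0$, and reading $Z_{p,j}-Z_{p,j-1}$ takes $\psi_{j-1}$ to $\psi_j$ without rejection.
5. The counter satisfies $Z_{-1,\ell_0}=0$ and $Z_{-1,j-1}=Z_{-1,j}+\hat r_j(Z_{0,j}-Z_{0,j-1})$ for $1\le j\le\ell_0$. Moreover, $Z_{0,0}=Z_{-1,0}$.
6. Write $B_{i,j}=Z_{i,\ell+1+j}$ for the board. Then $B_{0,0}=0$; $B_{i,0}-B_{i-1,0}=Z_{i,\ell}-Z_{i-1,\ell}$ for $1\le i\le2k$; and $B_{j,j}-B_{j,j-1}=B_{j,j}-B_{j-1,j}$ for $1\le j\le k$.
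7. A filler in a column $j\le\ell$ equals the cell below it. Every other filler equals the cell to its left.

We call a cell *masked* if it belongs to neither the board nor the counter. Put $x_i=a_1+\dots+a_i$, with $x_0=0$. Note that $u\mapsto(x_1,\dots,x_{2k})$ is a bijection.

**Lemma 3.** *If $\phi$ is satisfiable, then $\mathcal B(\phi,J,r)$ has a unique MPE. It encodes a satisfying assignment $w^*$ that depends only on $\phi$. In this MPE the board is $B_{i,j}=x_i+x_j$, and each masked cell $\nu$ has value $z_\nu+\langle r,s\rangle$, where $z_\nu$ does not depend on $r$.*

*Proof.* By rules 1 and 2, the core has the form

$$Z_{i,j}=Z_{0,0}+x_i+a_{\pi(1)}+\dots+a_{\pi(j)}.$$

Rules 3 and 4 can be met exactly when the word $a$ comes from a satisfying assignment $w$, and they then determine the test row. Rule 5 determines the counter and forces $Z_{0,0}=\langle r,s\rangle$. Rules 1 and 6 force $B_{i,j}=x_i+x_j$, and rule 7 determines the fillers. Every masked cell differs from some core cell by an amount that does not depend on $r$.

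The explanations of positive probability thus correspond bijectively to the satisfying assignments. Their probabilities are proportional to $\prod_j\omega_j^{-w_j}$. These numbers are distinct and do not depend on $J$ or $r$. ∎

**Decoding.** Let $\alpha=1/(10c^5)$. A guess for a block with satisfiable $\phi$ is *poor* if its excess over the MPE of the block is greater than $\alpha k^{3/2}$.

The first step is to show that every guess is far from some board. This is the classical argument for the switching game [6], carried out over $\mathbb Z_q$ with the fourth moment method [5].

**Lemma 4.** *For every guess $(g_{i,j})$ for the board there is a $u\in\mathbb Z_q^{2k}$ with*

$$\sum_{i=0}^{2k}\sum_{j=0}^k f_{g_{i,j}}(x_i+x_j)\ \ge\ 2\alpha k^{3/2}-c(2k+1).$$

*Proof.* Choose $x_1,\dots,x_k$ independently and uniformly. In rows $0,\dots,k$, every off-diagonal entry $x_i+x_j$ is uniform. By (1), these rows contribute at least $-c(k+1)$ in expectation.

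For a row $i>k$, let $S_i(\xi)=\sum_{j=0}^kf_{g_{i,j}}(\xi+x_j)$, and choose $x_i$ to maximize $S_i$. Since $\sum_\xi S_i(\xi)=0$, the maximum is at least $|S_i(0)|/q$. Moreover, $|S_i(0)|\ge|Y|-c$, where $Y=\sum_{j=1}^kf_{g_{i,j}}(x_j)$.

The terms of $Y$ are independent and have mean zero. By (1) and (2), $\mathbb EY^2\ge k/(2c)$ and $\mathbb EY^4\le3k^2c^4$. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt k}{5c^4}.$$

So each of the last $k$ rows contributes at least $2\alpha\sqrt k-c$ in expectation. Some outcome attains the expected total. ∎

A guess could make up for this loss on the $\Theta(m^2)$ masked cells. The next lemma shows that, for a suitable value of $s$, it cannot do so for all $r$.

**Lemma 5.** *Fix $\phi$ and $J$. Given a guess $\mathbf g^r$ for $\mathcal B(\phi,J,r)$ for every $r$, one can compute in time $2^{O(k)}$ a pattern $v_J\in\{0,1\}^J$ with the following property. If $\phi$ is satisfiable and no $\mathbf g^r$ is poor, then $w^*|_J\ne v_J$.*

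*Proof.* For every $r$, find by exhaustive search a vector $u^r$ that satisfies Lemma 4 for $\mathbf g^r$. Let $\bar u$ be the most frequent of these vectors, and let $R=\{r:u^r=\bar u\}$. Since $2^q\ge2q$,

$$|R|\ge(2^{2qk}-1)/q^{2k}\ge4^k-1.$$

For a masked cell $\nu$, a value $z\in\mathbb Z_q$ and a vector $s\in\mathbb Z_q^{k'}$, define

$$F_\nu(z,s)=\frac1{|R|}\sum_{r\in R}f_{g^r_\nu}\big(z+\langle r,s\rangle\big).$$

Let $s$ be uniform. The values $\langle r,s\rangle$ are then uniform and pairwise independent, even if $q$ is composite. Indeed, two distinct nonzero $0/1$ vectors can be named $r,r'$ so that $r_i=1$, $r'_i=0$ and $r'_j=1$ for some $i,j$. These two coordinates give a $2\times2$ minor of determinant one.

By (1), it follows that $\mathbb E_sF_\nu(z,s)^2\le c^2/|R|$. Exhaustive search therefore finds a vector $\bar s$ with

$$\sum_\nu\sum_{z\in\mathbb Z_q}|F_\nu(z,\bar s)|\le\frac{Nqc}{\sqrt{|R|}}\le1, \tag{4}$$

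where the last step uses (3). Let $v_J$ be a pattern whose group sums are $(\bar u,\bar s)$.

Suppose that $w^*|_J=v_J$, and average the excess of $\mathbf g^r$ over $r\in R$.

- The board contributes at least $2\alpha k^{3/2}-c(2k+1)$, by the choice of $R$.
- The counter contributes at least $-c(\ell_0+1)$.
- By Lemma 3, the masked cells contribute $\sum_\nu F_\nu(z_\nu,\bar s)$. By (4), this is at least $-1$, whatever the values $z_\nu$ are.

The average is at least $2\alpha k^{3/2}-O(k)$, which exceeds $\alpha k^{3/2}$ for large $m$. Hence some $\mathbf g^r$ is poor. ∎

One excluded pattern for every $J$ leaves few assignments. The following argument is familiar from the theory of approximable sets [4].

**Lemma 6.** *Given a pattern $v_J$ for every $K$-element set $J$, one can list in time $m^{O(k)}$ all $w\in\{0,1\}^m$ such that $w|_J\ne v_J$ for every $J$.*

*Proof.* Let $W_i\subseteq\{0,1\}^i$ consist of the strings that avoid $v_J$ for all $J\subseteq\{1,\dots,i\}$. By the Sauer–Shelah lemma [21], a subset of $\{0,1\}^i$ that misses a pattern on every $K$ coordinates has at most $\sum_{j<K}\binom ij$ elements. Hence $|W_i|\le m^{O(k)}$. Compute $W_{i+1}$ by testing each member of $W_i\times\{0,1\}$, and output $W_m$. ∎

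**Many blocks.** Place $t$ blocks side by side, with the same $m$ and $k$ but possibly different formulas. Let the evidence nodes of windows that straddle two blocks be TRUE with probability one. The result is a grid network with $n=tN$. If all $t$ formulas are satisfiable, its unique MPE is the concatenation of the MPEs of the blocks.

An algorithm with excess at most $\alpha tk^{3/2}$ cannot be poor on all $t$ blocks, but it does not tell us on which block it succeeds. We use nondeterminism and advice to force success at a known position. The argument combines a hybrid in the style of Kadin [13] with greedy selection of advice, as in [3, 9].

From now on, every algorithm is stopped at its time bound, and a malformed output is replaced by a fixed assignment. It then returns a guess even when $\Pr(\mathbf e)=0$.

**Lemma 7.** *Let a deterministic algorithm $A$ run in total time $T\ge tN$ on concatenations of $t$ blocks. Suppose that it has excess at most $\alpha tk^{3/2}$ whenever all $t$ formulas are satisfiable. Then the unsatisfiable formulas of size $m$ are recognized by a nondeterministic circuit of size $(Tm^k)^{O(1)}$.*

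*Proof.* Let $\mathcal X$ be the set of all blocks, and let $\mathcal Y\subseteq\mathcal X$ consist of those with a satisfiable formula. Then $\log|\mathcal X|=O(m\log m)$. Let $D=m^{O(k)}$ be the number of pairs $(J,r)$.

We construct *pools* $\mathcal P_1,\mathcal P_2,\ldots\subseteq\mathcal Y$ in stages $j=1,2,\dots$. At stage $j$, a *suffix* is an element of $\mathcal X^{t-j}$. A *certificate* for a block $X$ and a suffix $\sigma$ is a tuple

$$(Y_1,\dots,Y_{j-1})\in\mathcal P_1\times\dots\times\mathcal P_{j-1}$$

such that $A(Y_1,\dots,Y_{j-1},X,\sigma)$ is poor on each of the first $j-1$ blocks. We maintain the following invariant, which is trivial for $j=1$.

(i) Every pair $(X,\sigma)\in\mathcal X\times\mathcal X^{t-j}$ has a certificate.

Say that $Y\in\mathcal Y$ *catches* $\sigma$ if, for some certificate for $(Y,\sigma)$, the output of $A$ is poor on block $j$ as well.

Begin stage $j$ with $\Sigma=\mathcal X^{t-j}$ and $\mathcal P_j=\emptyset$. While $\Sigma$ is nonempty and some $Y$ catches at least a $1/(2D)$ fraction of $\Sigma$, add $Y$ to $\mathcal P_j$ and delete from $\Sigma$ the suffixes that it catches. This stops after at most $1+2Dt\ln|\mathcal X|$ steps.

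If $\Sigma$ becomes empty and $j<t$, then (i) holds for stage $j+1$, and we continue. At stage $t$, no block catches the empty suffix, since otherwise $A$ would be poor on all of $t$ blocks from $\mathcal Y$. So some stage $j\le t$ ends with $\Sigma\neq\emptyset$. At that stage we have both (i) and the following.

(ii) Every $Y\in\mathcal Y$ catches less than a $1/(2D)$ fraction of $\Sigma$.

Call $\sigma$ *safe* for a satisfiable formula $\phi$ if none of the $D$ blocks of $\phi$ catches it. By (ii), a uniform $\sigma\in\Sigma$ is safe for $\phi$ with probability greater than $1/2$. A union bound over the formulas gives a set $\Sigma_0$ of $O(m\log m)$ suffixes that contains a safe suffix for every satisfiable $\phi$.

The circuit stores $\Sigma_0$, the pools $\mathcal P_1,\dots,\mathcal P_{j-1}$, and the MPE of every block in these pools. On input $\phi$, it does the following for each $\sigma\in\Sigma_0$.

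1. For every $(J,r)$, it nondeterministically chooses a certificate for $(\mathcal B(\phi,J,r),\sigma)$. It checks the certificate by running $A$ and comparing the output with the stored MPEs, and rejects if the check fails.
2. It takes the $j$th block of that output as the guess for $\mathcal B(\phi,J,r)$.
3. It applies Lemmas 5 and 6 to these guesses, and rejects if a listed assignment satisfies $\phi$.

If it has not rejected, it accepts. Its size is $(Tm^k)^{O(1)}$.

If $\phi$ is unsatisfiable, then all certificates exist by (i) and step 3 never rejects, so the circuit accepts. If $\phi$ is satisfiable, consider a safe $\sigma\in\Sigma_0$. Whichever valid certificates are chosen, no guess in step 2 is poor. By Lemma 5, $w^*$ is listed in step 3. Hence every computation rejects. ∎

*Proof (of Theorem 2).* In each part, suppose that such an algorithm exists. We take $k=\lceil m^\gamma\rceil$ for a suitable $0<\gamma<1$. Then (3) holds for large $m$, and $N=O(k^{2/\gamma})$.

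(a) Choose $\gamma<\beta$ with $\delta>2/\gamma-3/2$, and let $t=2^k$. Then $\log n\ge k$, so the excess divided by $t$ is

$$O(N/k^\delta)=O(k^{2/\gamma-\delta})=o(k^{3/2}).$$

The running time is $2^{O(k)}$. Lemma 7 gives nondeterministic circuits of size $2^{O(m^\gamma\log m)}$, contradicting NSH($\beta$).

(b) Since $(1-\theta)/\tau>1/2$, we can choose $\gamma\in(2\tau,1)$ with $2/\gamma-(1-\theta)/\tau<3/2$. Let $t=\lceil k^{1/\tau}/N\rceil$. As $N=o(k^{1/\tau})$, we have $n=\Theta(k^{1/\tau})$. The running time is again $2^{O(k)}$, and the excess divided by $t$ is

$$O(Nn^{\theta-1})=O(k^{2/\gamma-(1-\theta)/\tau})=o(k^{3/2}).$$

Lemma 7 now contradicts NSH(1).

(c) Choose $\gamma>4\theta/3$, and run the algorithm separately on each block $\mathcal B(\phi,J,r)$. If $\phi$ is satisfiable, each guess has excess at most $O(m^{2\theta})=o(k^{3/2})$, so none is poor. Lemmas 5 and 6 then produce a list that contains $w^*$. Testing the list decides satisfiability in deterministic time $2^{O(m^\gamma\log m+m^{2\tau})}$, contradicting SH. ∎

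Lemma 7 uses $A$ only inside a circuit, so parts (a) and (b) also hold for non-uniform algorithms. Sheldon and Young [22] raised the possibility that polynomial-size circuits can always come within distance $n/2+O(\sqrt{n\log n})$ of an NP witness. They cannot if NSH($\beta$) holds for some $\beta>0$.

**Corollary 1.** *Assume NSH($\beta$), and let $\delta>2/\beta-3/2$. No family of polynomial-size circuits maps every uniquely satisfiable 4-CNF formula with $n$ variables to an assignment within Hamming distance $n/2+n/(\log n)^\delta$ of its solution.*

*Proof.* Let $c=2$. In rule 3, drop the weights $1/\omega_j$ and force the unused variables of $\phi$ to be $0$. The conditions of each window can then be written as clauses of width four. Let $\mathcal Y$ consist of the blocks with exactly one solution. The proof of Theorem 2(a) now gives, for some $\gamma<\beta$, nondeterministic circuits of size $2^{O(m^\gamma\log m)}$ that accept all unsatisfiable formulas and reject all uniquely satisfiable ones.

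The Valiant–Vazirani reduction [25] adds a random pairwise independent hash constraint to $\phi$. It preserves unsatisfiability, and it makes a satisfiable formula uniquely satisfiable with probability $\Omega(1/m)$. With Toeplitz hashing, implemented by fast polynomial multiplication with one variable per gate, the new formula has size $m(\log m)^{O(1)}$. By a union bound, polynomially many fixed hash constraints suffice for all $\phi$. Accept $\phi$ if all the resulting formulas are accepted. This contradicts NSH($\beta$). ∎

### 3.3 Ordered variables

For odd $c$, the middle value guarantees lattice distance $(c-1)n/2=\mu n$. Its excess is zero, so the parity condition in Theorem 2 is necessary. For even $c$, the middle value guarantees only $cn/2$, an excess of $n/2$. Theorems 1 and 2 show how much of this can be saved.

**Corollary 2.** *Fix an even $c$. On planar networks of bounded indegree, lattice distance $(c-1)n/2+O(n/\sqrt{\log n})$ can be guaranteed in polynomial time. Under NSH(1), distance $(c-1)n/2+n/(\log n)^{1/2+\epsilon}$ cannot be guaranteed in polynomial time for any $\epsilon>0$, even with indegree four.*

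Kwisthout [15] observed that his reductions rely on non-monotone relations between the evidence nodes and their parents. Requiring these relations to be monotone does not change our bounds. Here monotonicity is a property of the individual tables; we make no claim about networks whose posterior is monotone in the evidence.

**Corollary 3.** *If non-uniform priors are allowed, Theorem 2 holds for grid networks in which all probabilities are positive and $\Pr(E=\mathrm{TRUE}\mid z_1,\dots,z_4)$ is strictly increasing in each $z_i$, for every evidence node $E$.*

*Proof.* Take a grid network with uniform priors and $\Pr(\mathbf e)>0$. Let $2\zeta$ be the product, over all evidence nodes, of their least positive probabilities of being TRUE. Replace every zero probability of being TRUE by $\zeta$. An explanation that uses a replaced entry has likelihood at most $\zeta$, and every other explanation has likelihood at least $2\zeta$. So the MPEs do not change.

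Now let $\Lambda=2/\zeta$, and multiply each probability $\Pr(E=\mathrm{TRUE}\mid z_1,\dots,z_4)$ by

$$\tfrac12\,\Lambda^{z_1+z_2+z_3+z_4-4(c-1)}.$$

The new probabilities lie in $(0,1/2]$, and raising one parent by one multiplies them by at least $\zeta\Lambda=2$. Give each cell with $j$ children the prior proportional to $\Lambda^{-jz}$. The powers of $\Lambda$ cancel, so this step leaves the posterior unchanged. Both steps take polynomial time. ∎

## 4 Conclusion

In planar networks of bounded indegree, the average performance of a random guess can be turned into a guarantee at a cost of $O(n/\sqrt{\log n})$ in distance. Under NSH(1), the exponent $1/2$ is the best possible in polynomial time, and neither a grid layout nor monotone tables improve it. Under SH, an excess below $n^{3/4}$ by any fixed power costs time $2^{n^{1/2-o(1)}}$, which is essentially the cost of exact inference.

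There is a reason why our argument under SH stops at $3/4$. Suppose that a reduction runs in time $T$ and works with every oracle of excess $n^{3/4}$ for grid networks. Queries with $\sqrt n\le c^2\ln T$ can be solved exactly in time $T^{O(1)}$. On each larger query, a random guess fails with probability at most $T^{-2}$, by Hoeffding's inequality. A randomized algorithm can therefore dispense with the oracle at polynomial cost. To pass $3/4$, we had to find the rare inputs on which an algorithm does badly, and this is what the nondeterminism and advice in Lemma 7 provide.

Two questions remain. Our polynomial-time bounds differ by a factor $(\log n)^{o(1)}$, and we do not know whether the new subexponential algorithms for satisfiability can lower the excess to $o(n/\sqrt{\log n})$. Also, our lower bounds use evidence nodes with four parents, and planar networks of indegree two may admit a smaller excess.

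## References

1. D. Aggarwal. Unpredictability in fine-grained complexity: The linear and quasilinear witness hypotheses. arXiv:2612.19657, 2026.
2. N. Alon, P. Seymour, and R. Thomas. A separator theorem for graphs with an excluded minor and its applications. In *Proceedings of STOC*, pages 293–299, 1990.
3. A. Amir, R. Beigel, and W. Gasarch. Some connections between bounded query classes and non-uniform complexity. *Information and Computation*, 186:104–139, 2003.
4. R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Information and Computation*, 120:304–314, 1995.
5. B. Berger. The fourth moment method. *SIAM Journal on Computing*, 26:1188–1207, 1997.
6. T. A. Brown and J. H. Spencer. Minimization of ±1 matrices under line shifts. *Colloquium Mathematicum*, 23:165–171, 1971.
7. M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In *Proceedings of ITCS*, pages 261–270, 2016.
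8. U. Feige, M. Langberg, and K. Nissim. On the hardness of approximating NP witnesses. In *Proceedings of APPROX*, volume 1913 of *LNCS*, pages 120–131, 2000.
9. L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences*, 77:91–106, 2011.
10. G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, 16:1004–1022, 1987.
11. O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *Proceedings of STOC*, pages 25–32, 1989.
12. M. Hamilton, M. Müller, I. van Rooij, and T. Wareham. Approximating solution structure. *Dagstuhl Seminar Proceedings* 07281, 2007.
13. J. Kadin. The polynomial time hierarchy collapses if the Boolean hierarchy collapses. *SIAM Journal on Computing*, 17:1263–1282, 1988.
14. R. Kumar and D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. In *Proceedings of CCC*, pages 46–53, 1999.
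15. J. Kwisthout. Structure approximation of most probable explanations in Bayesian networks. In *Proceedings of ECSQARU*, volume 7958 of *LNCS*, 2013.
16. J. Kwisthout. Tree-width and the computational complexity of MAP approximations in Bayesian networks. *Journal of Artificial Intelligence Research*, 53:699–720, 2015.
17. R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing*, 9:615–627, 1980.
18. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
19. OpenAI. The exponential time hypothesis is false. Preprint, github.com/openai/math, October 2026.
20. P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 37:130–143, 1988.
21. N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.
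22. D. Sheldon and N. E. Young. Hamming approximation of NP witnesses. *Theory of Computing*, 9:685–702, 2013. arXiv:1208.0257.
23. S. E. Shimony. Finding MAPs for belief networks is NP-hard. *Artificial Intelligence*, 68:399–410, 1994.
24. R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory*, 23:209–225, 1990.
25. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.
26. A. L. Zabokritskiy (Yohananov). Hamming approximation for strict 3-SAT with vanishing advantage. arXiv:2612.34664, 2026.
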